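# THE FARTHEST-CANDIDATE RULE FOR BILEVEL EQUILIBRIUM PROBLEMS: AN OSGOOD CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous projection methods for bilevel equilibrium problems compute one candidate per constraint and keep the farthest. We study this rule for strongly quasinonexpansive candidate mappings, each having an error bound with modulus $\omega$. No regularity of the intersection is assumed. We prove that Osgood's condition $\int_0^1dt/\omega(t)=\infty$ is necessary and sufficient for each of two guarantees. The first is a dimension-free rate for the last residual, for bounded runs with upper-level steps of size $O(k^{-1/2})$. The second is strong convergence without an upper level, for constraint sets with a common centre of symmetry. The worst residual after $k$ steps behaves like $\exp(-\int_{1/k}^1dt/\omega(t))$, up to constant factors in front and in the exponent. Three odd firmly nonexpansive mappings suffice to prove necessity. Without error bounds, strong convergence can fail for two linear firmly nonexpansive mappings.

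**Key Words and Phrases:** Bilevel equilibrium problem, demicontractive mapping, remotest control, error bound, asymptotic regularity.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 65K10, 90C25.

## 1. Introduction

Let $C$ be a closed convex set in a real Hilbert space $\mathcal H$, and let $I\neq\emptyset$ and $J$ be disjoint finite index sets. For $i\in I$, let $\Omega_i$ be the fixed point set of a demicontractive mapping $S_i:C\to C$. For $j\in J$, let $\Omega_j$ be the solution set of a pseudomonotone equilibrium problem on $C$. These sets are assumed closed and convex, with nonempty intersection $\Omega$. Given a bifunction $f$, the bilevel equilibrium problem is:

$$\text{Find } x^*\in\Omega \text{ such that } f(x^*,y)\ge0,\quad\forall y\in\Omega. \tag{1.1}$$

Anh, Hong and Gibali [3] solve it by the scheme

$$\begin{cases} y^k \text{ is a point of } \{T_{k,i}x^k:i\in I\} \text{ farthest from } x^k,\\ z^k \text{ is a point of } \{T_{k,j}y^k:j\in J\} \text{ farthest from } y^k,\\ x^{k+1}\in Pr_C^{\epsilon_k}(z^k-\gamma_ku^k). \end{cases} \tag{1.2}$$

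Here $T_{k,i}$ is a relaxation of $S_i$, $T_{k,j}$ is an extragradient step, $u^k$ is an approximate subgradient of $f(z^k,\cdot)$ at $z^k$, and $Pr_C^\epsilon$ is an inexact projection. If $J=\emptyset$, then $z^k=y^k$. We call the scheme *unregularized* if its last line is replaced by $x^{k+1}=z^k$. Its *residual* is

$$d_k=\|y^k-x^k\|+\|z^k-y^k\|.$$

The selection rule is taken from [1]; see also [9, 13]. In [3], strong convergence is derived from the strong monotonicity of $f$, and no rate is given. This leaves two questions about the rule. Does the residual decrease at a guaranteed rate? When does the rule give strong convergence by itself? Answers are known in the following cases.

*Averaged candidates.* If firmly nonexpansive candidates are averaged rather than selected, the residual has a dimension-free rate (Example 5.2). If the mappings are also odd, the iterates converge strongly, by the theorem of Baillon, Bruck and Reich [4].

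*Metric projections.* Strong convergence fails for general convex sets [11]. It holds for subspaces [12, 6] and for symmetric convex sets [7]. The iteration is Polyak's subgradient method for the largest distance, so [19] gives $d_k=O(k^{-1/4})$.

*Regular intersections.* For general mappings, strong convergence and rates are available when small residuals force a small distance to $\Omega$ itself [5, 8, 13]. This assumption can fail for two subspaces.

We assume only that each constraint separately has an error bound with modulus $\omega$, and we show that both questions are decided by the function

$$W(k)=\int_{1/k}^1\frac{dt}{\omega(t)}.$$

Theorem 3.1 gives $d_k=O(e^{-cW(k)})$ for bounded runs with upper-level steps of size $O(k^{-1/2})$. If $W(\infty)=\infty$ and the sets have a common centre of symmetry, it also gives strong convergence of the unregularized scheme. Theorem 3.2 gives lower bounds of order $e^{-W(k)}$ for every modulus. In particular, a Hölder error bound with exponent below one guarantees neither property, even for three odd firmly nonexpansive mappings. For such mappings, averaging always has both properties.

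The convergence half of Theorem 3.1 adapts arguments from greedy approximation [12, 10, 18, 7]. Osgood's condition is the counterpart of the condition $\sum t_k/k=\infty$ on monotone weakness parameters [18, 17]. The divergence examples for that condition use an infinite dictionary and an adversarial selection. In Theorem 3.2 there are three fixed mappings, and the selection is forced. The idea of carrying a vector through orthogonal directions with summable losses is familiar from [11, 14, 15]. The main task here is to make the rule itself choose such a path.

Section 2 contains the assumptions and two lemmas. Section 3 proves the upper and lower bounds, and Section 4 derives the criterion. Section 5 gives examples, including the one with two linear mappings.

## 2. Preliminaries

A mapping $T:\mathcal H\to\mathcal H$ is called:

(i) *odd*, if $T(-x)=-Tx$ for all $x$;

(ii) *firmly nonexpansive*, if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$.

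Property (ii) is preserved by convex combinations and by passing to $\mathrm{Id}-T$. Multiplication by $w$ on $\mathbb C=\mathbb R^2$ has this property exactly when $\operatorname{Re}w\ge|w|^2$. We call $\|x-Tx\|$ the *displacement* of $T$ at $x$.

A *modulus* is a continuous, strictly increasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)=t$ for $t\ge1$, and

$$\phi(t)=t/\omega(t)\quad\text{is nondecreasing}.$$

Thus $\omega(t)\ge t$. Since $W(n)=\int_0^{\log n}\phi(e^{-s})\,ds$, we have, for $n,M\ge1$ and $0<\theta\le1$,

$$W(n)\le\log n,\qquad W(Mn)\le W(n)+\log M,\qquad W(n^\theta)\ge\theta W(n). \tag{2.1}$$

We use the following assumptions, with constants $\sigma\in(0,1]$ and $\kappa,R>0$. They are required for all $k$ and all $l\in I\cup J$.

**(A1)** The mapping $T_{k,l}:C\to C$ satisfies
$$\|T_{k,l}x-p\|^2\le\|x-p\|^2-\sigma\|T_{k,l}x-x\|^2,\quad\forall x\in C,\ p\in\Omega_l.$$

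**(A2)** At the point $x$ where the scheme evaluates $T_{k,l}$,
$$\operatorname{dist}(x,\Omega_l)\le\kappa\,\omega(\|x-T_{k,l}x\|).$$

**(A3)** For a fixed $p\in\Omega$, we have $\|x^k-p\|\le R$ and $\|x^{k+1}-z^k\|\le R/\sqrt{k+1}$.

Nothing else about the mappings or about $f$ is used. Under the parameter restrictions of [3], (A1) follows from the standard inequalities for relaxed demicontractive mappings [3, Lemma 2.4] and extragradient steps [2, Lemma 3.1]. It holds with $\sigma=1$ for firmly nonexpansive mappings.

Assumption (A3) is automatic for the unregularized scheme. For (1.2), one has $\|x^{k+1}-z^k\|\le\gamma_k\|u^k\|+\epsilon_k$. So (A3) holds if $\{x^k\}$ and $\{u^k\}$ are bounded, $\epsilon_k\le\gamma_k$, and $\{\gamma_k\}$ is nonincreasing and square summable.

Put $\Delta(v)=\max_l\operatorname{dist}(v,\Omega_l)$ and $\kappa'=\kappa+1$.

**Lemma 2.1.** *Under (A1) and (A2), we have $\Delta(x^k)\le\kappa'\omega(d_k)$ and*

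$$\|z^k-v\|^2\le\|x^k-v\|^2-\frac\sigma2d_k^2+2d_k\Delta(v),\quad\forall v\in\mathcal H. \tag{2.2}$$

*Proof.* Every candidate has displacement at most $d_k$, and $\|y^k-x^k\|\le\omega(d_k)$. This gives the first claim. If $x'=T_{k,l}x$ and $p$ is the point of $\Omega_l$ nearest to $v$, then

$$\begin{aligned}\|x'-v\|^2-\|x-v\|^2&=\|x'-p\|^2-\|x-p\|^2+2\langle x'-x,p-v\rangle\\&\le-\sigma\|x'-x\|^2+2\|x'-x\|\Delta(v).\end{aligned}$$

Add this inequality for the steps $x^k\mapsto y^k$ and $y^k\mapsto z^k$. □

**Lemma 2.2.** *Let $n\ge1$, $0<\eta\le1$, $B_0>0$ and $B_{j+1}=B_j+\xi_j$, where $\xi_j\geq 0$. If $\omega(\xi_j)B_j\ge\eta$ for $0\le j<n$, then*

$$\sum_{j=0}^{n-1}\phi(\xi_j)\log\frac{B_{j+1}}{B_j}\ge\frac12W(n)-1-\log^+\frac{B_0}\eta.$$

*Proof.* Put $\psi=\omega^{-1}$ and $v_j=\eta/B_j$. Since $\xi_j\ge\psi(v_j)$, we have $\phi(\xi_j)\ge\psi(v)/v$ for $0<v\le v_j$. As $\psi(v)\le v$, the sum is at least

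$$\int_{v_n}^{v_0}\frac{\psi(v)}{v^2}\,dv\ge\int_{v_n}^1\frac{\psi(v)}{v^2}\,dv-\log^+\frac{B_0}\eta.$$

Moreover, $\eta=v_nB_n\ge n\psi(v_n)^2$, so $v_n\le\omega(n^{-1/2})$. By Fubini's theorem, the last integral equals

$$\int_0^1\Big(\frac1{\max\{v_n,\omega(t)\}}-1\Big)dt\ge W(\sqrt n)-1.$$

Now use (2.1). □

## 3. Main results

**Theorem 3.1.** *Assume (A1) and (A2). There are $c=c(\sigma,\kappa)>0$ and $M=M(\sigma,\kappa,R)$ with the following properties.*

*(a) If (A3) holds, then $d_k\le Me^{-cW(k)}$ for all $k\ge1$.*

*(b) If $W(\infty)=\infty$ and the sets $\Omega_l$ are symmetric about a common point, then the unregularized scheme converges strongly to a point of $\Omega$.*

*(c) Let the sets $\Omega_l$ be affine, and put $N_l=(\Omega_l-\Omega_l)^\perp$ and $x^*=Pr_\Omega(x^0)$. If $W(\infty)=\infty$, the limit in (b) is $x^*$. For any modulus, if*

$$x^0-x^*=\sum_lv_l,\qquad v_l\in N_l,\qquad\sum_l\|v_l\|\le R, \tag{3.1}$$

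*then the unregularized scheme satisfies $\|x^k-x^*\|\le Me^{-cW(k)}$ for all $k\ge1$.*

*Proof.* **Step 1. Proof of (a).** As is usual in last-iterate analysis (see [19]), earlier iterates serve as reference points. By (2.2), $d_k^2\le2R^2/\sigma$, so we may assume $k\ge16$.

Let $n=\lfloor k^{1/4}\rfloor$, $k-n\le m\le k$ and $\|v-p\|\le R$. Passing from $z^i$ to $x^{i+1}$ changes the squared distance to $v$ by at most $4R^2/\sqrt{i+1}$. Summing (2.2) therefore gives

$$\frac\sigma2\sum_{i=m}^kd_i^2\le\|x^m-v\|^2+2\Delta(v)\sum_{i=m}^kd_i+8R^2k^{-1/4}. \tag{3.2}$$

If $\sigma d_k^2\le32R^2k^{-1/4}$, then (a) follows from $W(k)\le\log k$. Otherwise, the last term of (3.2) is at most half of its left side.

Read the residuals backwards. Put $\xi_j=d_{k-1-j}$ for $0\le j<n$, and

$$B_0=d_k,\quad B_{j+1}=B_j+\xi_j,\qquad A_0=d_k^2,\quad A_{j+1}=A_j+\xi_j^2.$$

Let $L=\max\{1,2R/\sqrt\sigma\}$ and $\Lambda=16\kappa'/\sigma$. The choice $v=p$ gives $A_n\le L^2$. The choice $v=x^m$ gives $A_{j+1}\le\frac\Lambda2\omega(\xi_j)B_{j+1}$. Hence

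$$A_j\le\Lambda\omega(\xi_j)B_j.$$

Indeed, this is immediate if $\xi_j\le B_j$, and otherwise $A_j\le B_j^2\le\omega(\xi_j)B_j$. Bernoulli's inequality now yields

$$\frac{A_{j+1}}{A_j}\ge1+\frac{\phi(\xi_j)}\Lambda\frac{\xi_j}{B_j}\ge\Big(\frac{B_{j+1}}{B_j}\Big)^{\phi(\xi_j)/\Lambda}.$$

Multiply these inequalities and apply Lemma 2.2 with $\eta=d_k^2/(\Lambda L^2)$. We obtain

$$(2\Lambda+1)\log\frac L{d_k}\ge\frac12W(n)-1-\log(\Lambda L).$$

Since $W(n)\ge W(k)/4-\log2$, this proves (a).

**Step 2. Proof of (b).** Translate the centre to $0$. Then $0\in\Omega$ and $\Delta(-v)=\Delta(v)$. By (2.2), $\|x^k\|^2$ decreases to a limit $\ell$, and $\sum d_k^2<\infty$. Put $B_n=1+\sum_{k<n}d_k$. We claim that

$$\liminf_{n\to\infty}\omega(d_n)B_n=0. \tag{3.3}$$

Otherwise, there is $\eta\in(0,1]$ with $\omega(d_n)B_n\ge\eta$ for all large $n$. Then $\phi(d_n)\log(B_{n+1}/B_n)\le d_n^2/\eta$ is summable. This contradicts Lemma 2.2, because $W(\infty)=\infty$.

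Sum (2.2) over $m\le k<n$ with $v=-x^n$, and use the parallelogram law:

$$\|x^m-x^n\|^2\le2(\|x^m\|^2-\|x^n\|^2)+2\kappa'\omega(d_n)B_n.$$

Along a subsequence $n_s$ realizing (3.3), we get $\limsup_s\|x^m-x^{n_s}\|^2\le2(\|x^m\|^2-\ell)$. The right side tends to zero, so $\{x^m\}$ is a Cauchy sequence. Its limit lies in $\Omega$, since $\Delta(x^m)\to0$.

**Step 3. Proof of (c).** By (A1), $\langle x-T_{k,l}x,x-p\rangle\ge0$ for all $p$ in the affine set $\Omega_l$. Thus $x-T_{k,l}x\in N_l$. It follows that $x^k-x^0\perp\Omega-\Omega$, which identifies the limit.

Assume (3.1), and put $A_k=\|x^k-x^*\|^2$ and $B_k=R+\sum_{i<k}d_i$. The vector $x^k-x^*$ is a sum of vectors from the spaces $N_l$ whose norms add up to at most $B_k$. Hence

$$A_k\le B_k\Delta(x^k)\le\kappa'\omega(d_k)B_k.$$

Suppose $A_n>0$. For $k<n$, (2.2) gives

$$\log\frac{A_k}{A_{k+1}}\ge\frac{\sigma d_k^2}{2A_k}\ge\frac\sigma{2\kappa'}\phi(d_k)\log\frac{B_{k+1}}{B_k}.$$

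With $L=\max\{1,R\}$ and $\eta=A_n/(\kappa'L^2)$, Lemma 2.2 yields

$$\Big(\frac{2\kappa'}\sigma+1\Big)\log\frac{L^2}{A_n}\ge\frac12W(n)-1-\log(\kappa'L).$$

This proves (c). □

In the lower bounds, $C=\mathcal H$, $J=\emptyset$, and $T_{k,i}=T_i$ is firmly nonexpansive. This is the scheme of [3] for the nonexpansive mappings $S_i=2T_i-\mathrm{Id}$ with relaxation $1/2$.

**Theorem 3.2.** *There are absolute constants $\kappa,R,c>0$ such that, for every modulus $\omega$, there are three odd firmly nonexpansive mappings $T_0,T_1,T_2$ on $\ell_2$ with the following properties. Their fixed point sets are subspaces with intersection $\{0\}$, and the bound in (A2) holds at every point. Moreover:*

*(a) For some unit vector $x^0$ satisfying (3.1), the unregularized iterates are uniquely determined, converge weakly to $0$, and satisfy $\|x^k\|\ge ce^{-W(k)}$ for all $k\ge1$.*

*(b) For every $n\ge1$, there is a unit vector $x^0$ whose unregularized iterates are uniquely determined and satisfy*

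$$d_k\ge ce^{-W(n)}\quad\text{for some }k\ge n. \tag{3.4}$$

*(c) Let $\{\gamma_k\}\subset[0,1]$ be nonincreasing with limit $0$, and let $n\ge1$. Add one dimension and, as a fourth mapping, the projection onto a suitable hyperplane. Then (3.4) holds for the full scheme (1.2), with a unit vector $x^0$ and the strongly monotone bifunction $f(x,y)=\frac15\langle x-x^0,y-x\rangle$.*

*Proof.* The mappings $T_1$ and $T_2$ will slowly rotate alternate planes of a chain. Each also makes a much larger move in auxiliary directions, which $T_0$ then undoes. The auxiliary moves cost little norm, but they decide the selection.

Fix a sufficiently small absolute constant $\delta>0$. All constants implied by $O(\cdot)$ are absolute and independent of $\delta$.

**Step 1. The mappings.** For $j\in\mathbb Z$, put

$$r_j=\min_{0\le l\le|j|}2^{l-|j|}\omega(4^{-l}),\qquad h_j=\frac{4^{-|j|}}{r_j}=\max_{0\le l\le|j|}2^{l-|j|}\phi(4^{-l}).$$

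Then $r_j\le\omega(4^{-|j|})$, $\phi(4^{-|j|})\le h_j\le1$, and $r_{j+1}\le r_j/2$ for $j\ge0$. Since $\phi$ is nondecreasing,

$$\sum_{j=0}^mh_j\le2\sum_{l=0}^m\phi(4^{-l})\le2+2W(4^m). \tag{3.5}$$

The numbers $\rho_j\in[\delta r_j,2\delta r_j]$ will be chosen in Step 3. Define

$$a_j=\delta^34^{-|j|},\qquad b_j=a_j\sqrt{1+a_j^3-\delta^2},\qquad b_j'=\sqrt{a_{j+1}^2-\delta^2a_j^2},$$

$$t_j=\frac{\delta a_j}{\rho_j}\in\Big[\frac{\delta^3h_j}2,\delta^3h_j\Big],\qquad\zeta_j=2t_j^2-\mathrm i\,t_j\sqrt{1-4t_j^2}.$$

Thus $|\zeta_j|=t_j$ and $\operatorname{Re}(2\zeta_j)=|2\zeta_j|^2$.

Let $\mathcal H=E\oplus U$, where $E$ has an orthonormal basis $\{e_j\}_{j\in\mathbb Z}$ and $U$ has an orthonormal basis $\{q_j,q_j',q_j''\}_{j\in\mathbb Z}$. Write $x_j=\langle x,e_j\rangle$. Identify the plane $E_j=\operatorname{span}\{e_j,e_{j+1}\}$ with $\mathbb C$ through $x_j+\mathrm ix_{j+1}$. Put $w_j=(q_j+q_{j+1})/\sqrt2$, and define $D_j:\mathcal H\to\mathbb C\times\mathbb R$ and $K_j:\mathbb C\times\mathbb R\to U$ by

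$$D_jx=\big(\rho_j(x_j+\mathrm ix_{j+1}),\ b_jx_j+b_j'x_{j+1}\big),$$

$$K_j(y,s)=(\operatorname{Re}y)q_j'+(\operatorname{Im}y)q_j''+sw_j.$$

We have $\|D_j\|=O(\delta r_j)$, and $K_j$ is an isometry. The standard dilation

$$V_j=D_j^*+K_j(\mathrm{Id}-D_jD_j^*)^{1/2}$$

is therefore an isometry with $\|V_j-K_j\|=O(\delta)$. The ranges of $V_j$ and $V_l$ are orthogonal when $|j-l|\ge2$. Finally, let $\Pi_j$ be the projection of $\mathbb C$ onto the disc $|y|\le r_j$, and set

$$\Phi_j(y,s)=\Big(\zeta_jy+\frac12(y-\Pi_jy),\ s\Big),$$

$$T_0=Pr_E,\qquad T_ix=x-\sum_{j\equiv i\ (\mathrm{mod}\ 2)}V_j\Phi_j(V_j^*x)\quad(i=1,2).$$

The first component of $\Phi_j$ is the mean of two odd firmly nonexpansive mappings. Hence all $\Phi_j$ and all $T_i$ are odd and firmly nonexpansive.

Since $\Phi_j$ vanishes only at $0$, we have $Fix(T_i)=\bigcap_{j\equiv i}\ker V_j^*$ for $i=1,2$. On $E$, $V_j^*$ agrees with $D_j$, so the only common fixed point is $0$.

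**Step 2. The error bound.** It is clear for $T_0$. Let $i\in\{1,2\}$ and $d=\|x-T_ix\|>0$. For $j\equiv i$, write $V_j^*x=(y_j,s_j)$, and let $\eta_j$ be the absolute value of the first component of $\Phi_j(y_j,s_j)$. Then

$$d^2=\sum(\eta_j^2+s_j^2),\qquad\operatorname{dist}(x,Fix(T_i))^2=\sum(|y_j|^2+s_j^2).$$

Because $\operatorname{Re}\zeta_j\ge0$, we have both $\eta_j\ge t_j|y_j|$ and $|y_j|\le r_j+2\eta_j$.

If $4^{-|j|}\ge d$, then $t_j\ge\delta^3\phi(d)/2$. So these $y_j$ have joint $\ell_2$-norm at most $2\delta^{-3}\omega(d)$. Over the remaining indices, $\sum r_j^2\le4\omega(d)^2$, by the geometric decay of $r_j$. So the remaining $y_j$ have norm at most $4\omega(d)$. This proves (A2) with $\kappa=2\delta^{-3}+5$.

**Step 3. An exact quarter turn.** Let $x\in E_j$ with $\|x\|\le1$, and let $i\in\{1,2\}$ have the parity of $j$. Then $V_l^*x=D_lx$, which is zero unless $|l-j|\le1$. Its first component lies in the disc where $\Phi_l$ is linear. Consequently, $T_0T_ix=G_jx$ for a linear mapping $G_j$ of $E_j$, namely

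$$G_jx=x-\rho_j^2\zeta_jx-(b_jx_j+b_j'x_{j+1})(b_j+\mathrm ib_j')=(1+\mathrm i\vartheta_j)x+O(a_j^2)\|x\|,$$

where $\vartheta_j=\delta a_j\rho_j$. Note that

$$a_j^2\le\delta h_j\vartheta_j. \tag{3.6}$$

Thus $G_j$ turns every nonzero vector by an angle $\vartheta_j(1+O(\delta))$. It multiplies the norm by a factor between $1-O(a_j^2)$ and $1$.

Let $n_j=\lceil\pi/(3\delta^2a_jr_j)\rceil\ge4^{|j|}$. Consider the total angle through which $n_j$ applications of $G_j$ turn $e_j$. It depends continuously on $\rho_j$, and on no other $\rho_l$. It equals $\pi/3+O(\delta)$ at $\rho_j=\delta r_j$, and $2\pi/3+O(\delta)$ at $\rho_j=2\delta r_j$. Choose $\rho_j$ so that it equals $\pi/2$. By (3.6),

$$G_j^{n_j}e_j=\mu_je_{j+1},\qquad e^{-O(\delta h_j)}\le\mu_j\le1. \tag{3.7}$$

For $0\le n<n_j$, the vector $x=G_j^ne_j$ has argument in $[0,\pi/2-\vartheta_j/2]$. Therefore

$$x_j>0,\qquad x_{j+1}\ge0,\qquad x_j\ge a_j^2x_{j+1}. \tag{3.8}$$

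**Step 4. The selection is forced.** We claim that, from any $x\in E_j$ with $\|x\|\le1$ satisfying (3.8), the rule selects $T_i$ and then $T_0$, without ties.

At $x$, the displacement of $T_0$ is zero. By the choice of $b_j$ and $b_j'$,

$$\|x-T_ix\|^2=(a_j^2+a_j^5)x_j^2+2b_jb_j'x_jx_{j+1}+a_{j+1}^2x_{j+1}^2, \tag{3.9}$$

$$\|x-T_{3-i}x\|^2=a_j^2x_j^2+(a_{j+1}^2+a_{j+1}^5)x_{j+1}^2.$$

The first quantity is strictly larger, by (3.8) and the inequality $2b_jb_j'a_j^2\ge a_j^4/4>a_{j+1}^5$.

Next, let $s_l$ be the second component of $D_lx$, and put $s=s_j\ge a_j\|x\|/5$. The first component of each $\Phi_l(D_lx)$ is $O(\delta s)$, and $0\le s_{j\pm1}\le s+O(\delta s)$. Hence $x'=T_ix$ satisfies

$$x'=x-sw_j+O(\delta s). \tag{3.10}$$

Since $\Phi_l$ is nonexpansive and acts separately on its two components,

$$\Phi_l(V_l^*x')=\big(0,\ s_l-s\langle w_l,w_j\rangle\big)+O(\delta s),\qquad|l-j|\le1.$$

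For all other $l$, $V_l^*x'=0$. Also $\langle w_{j\pm1},w_j\rangle=1/2$. So, up to errors $O(\delta s)$, the displacements at $x'$ are $s$ for $T_0$, zero for $T_i$, and at most $s/\sqrt2$ for $T_{3-i}$. This proves the claim.

Note also that $\|V_l^*x'\|=O(\delta r_l)$. Thus the terms $y-\Pi_ly$ vanish at $x$, at $x'$, and at their multiples by factors in $[0,1]$.

**Step 5. Proof of (a) and (b).** By Steps 3 and 4, the orbit of $e_m$ is unique. It passes through $\mu_m\cdots\mu_{j-1}e_j$ for every $j>m$, and takes $2n_j$ steps to go from the line $\mathbb Re_j$ to the line $\mathbb Re_{j+1}$. We call these steps *stage $j$*. The orbit converges weakly to $0$, and its norm is nonincreasing.

Given $n\ge1$, choose $m\ge1$ with $n\le4^m\le4n$. For small $\delta$, (3.5), (3.7) and (2.1) give

$$\min\{\mu_0\cdots\mu_m,\ \mu_{-m}\cdots\mu_{-1}\}\ge e^{-1-W(4^m)}\ge\frac{e^{-W(n)}}{4e}. \tag{3.11}$$

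Start from $e_0$. At time $n$ the orbit has not completed stage $m$, so (3.11) bounds $\|x^n\|$ from below. Moreover, $e_0$ differs from $V_0(1/\rho_0,0)$ by an element of $U$, so (3.1) holds with $R=2/\delta$. This proves (a).

Start from $e_{-m}$. The orbit reaches $\mu_{-m}\cdots\mu_{-1}e_0$ at a time $k\ge n$. There $d_k\ge a_0\|x^k\|$ by (3.9). This proves (b).

**Step 6. Proof of (c).** Now choose $m\le-1$ with $n\le4^{|m|}\le4n$. Add a unit vector $e_*\perp\mathcal H$, and let $T_0,T_1,T_2$ leave the new coordinate unchanged. Put

$$\theta=\sqrt{a_m^2+a_m^5},\qquad\nu=\theta(e_*-e_m)+\sqrt{1-2\theta^2}\,q_m,\qquad T_3x=x-\langle x,\nu\rangle\nu.$$

Take $x^0=e_*$ and $\beta_k=\gamma_k/5$. Since $C$ is the whole space and $f(x,\cdot)$ is affine, the inexact projections and subgradients of [3] are exact. Thus $x^{k+1}=(1-\beta_k)y^k+\beta_ke_*$. We show that $T_3$ delays the orbit until $\beta_k$ is small, and is then not selected again before stage $0$.

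*The delay.* At $x^k=(1-p)e_*+pe_m$ with $0\le p\le1/2$, the displacement of $T_3$ is $s=\theta(1-2p)$. The largest of the other displacements is $\theta p$.

Suppose that $T_3$ is selected, so that $p\le1/3$ and $s\ge\max\{\theta p,\theta/3\}$. The computation of Step 4 applies with $q_m$ in place of $w_j$. Up to errors $O(\delta s)$, the displacements at $x^{k+1}$ are:

- $(1-\beta_k)s$ for $T_0$;
- $(1-\beta_k)|\theta p-s/\sqrt2|$ for $T_1$ and $T_2$;
- $\beta_k\theta$ for $T_3$.

Since $\beta_k\le1/5$, the rule selects $T_0$. So $x^{k+2}$ has the same form as $x^k$, with $p$ replaced by

$$(1-\beta_k)(1-\beta_{k+1})\big(p+\theta^2(1-2p)\big).$$

As $\beta_k\to0$, this recursion cannot stay in $[0,1/3]$. Let $K$ be the first even time at which $T_3$ is not selected. At that time

$$\frac13\le p\le(1-\beta_{K-1})\Big(\frac13+\theta^2\Big).$$

Hence $\beta_k\le3\theta^2$ for all $k\ge K$.

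*The release.* Let $\hat x^l$ be the orbit of $e_m$ from Step 5. As long as $T_3$ is not selected, Step 4 gives

$$x^{K+l}=p_l\hat x^l+(1-p_l)e_*,\qquad p_l=p\prod_{k=K}^{K+l-1}(1-\beta_k).$$

Stages $m,\dots,-1$ take $O(1/\vartheta_m)$ steps in total. So $p_l\ge1/3-O(\delta)$ throughout them, by (3.6). We check in three cases that $T_3$ is not selected during these stages.

*Case 6.1: $l>0$ is even and belongs to stage $m$.* Let $\chi$ be the argument of $x=\hat x^l$. Then $l\theta^2=O(\delta\chi)$, so $3p_l$ and $\|x\|$ are both at least $1-O(\delta\chi)$. The displacement of $T_3$ is

$$\langle x^{K+l},\nu\rangle=\theta(1-p_l-p_lx_m)>0.$$

By (3.9), the displacement of the intended mapping is at least $\theta p_l(x_m+3x_{m+1})$. The latter is larger, because

$$p_l(1+2x_m+3x_{m+1})\ge(1-O(\delta\chi))\frac{3+\sin\chi}3>1.$$

*Case 6.2: $l$ is odd and belongs to stage $m$.* Let $s$ be as in Step 4 for the point $p_{l-1}\hat x^{l-1}$; then $s\ge\theta/4$. At the preceding iterate, the inner product with $\nu$ lies in $[0,s+O(\delta s)]$. By (3.10), one iteration lowers it by $s/\sqrt2+O(\delta s)$, since the upper-level step has length $O(\theta^2)$. So $T_3$ has displacement at most $s/\sqrt2+O(\delta s)$, while $T_0$ has displacement $s+O(\delta s)$.

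*Case 6.3: $l$ belongs to a stage $j$ with $m<j\le-1$.* Here $\hat x^l\perp\nu$, so the displacement of $T_3$ is at most $\theta$. By (3.7) and Step 4, the intended displacement is at least $\frac13(4-O(\delta))^{j-m}\theta>\theta$.

The scheme therefore completes stage $-1$ at a time $k\ge n$, and then $d_k\ge\frac14a_0\mu_m\cdots\mu_{-1}$. Now (3.11) gives (3.4). □

In (b) and (c), the blocks that the orbit does not use before or at time $k$ can be deleted, since this only lowers competing displacements. These lower bounds therefore also hold in finite dimension, with the dimension depending on $n$.

## 4. Applications

Combining the two theorems gives the criterion.

**Corollary 4.1.** *For a modulus $\omega$, the following statements are equivalent.*

*(i) $\int_0^1dt/\omega(t)=\infty$.*

*(ii) The unregularized scheme converges strongly whenever (A1) and (A2) hold and the sets $\Omega_l$ have a common centre of symmetry.*

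*(iii) For all $\sigma,\kappa,R$, there is a sequence tending to zero that bounds $d_k$ in every run satisfying (A1)–(A3), in every Hilbert space.*

*The equivalence persists if (ii) is restricted to three odd firmly nonexpansive mappings whose fixed point sets are subspaces. It also persists if (iii) is restricted to four such mappings, a strongly monotone $f$, and any one nonincreasing square-summable sequence $\{\gamma_k\}\subset[0,1]$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii) and (iii). If (i) fails, then $e^{-W}$ is bounded away from zero. Theorem 3.2(a) then contradicts (ii). The runs in Theorem 3.2(c) satisfy $\|x^k\|\le1$ and $\|x^{k+1}-z^k\|\le\gamma_k$. So they satisfy (A3) with a constant independent of $n$, and they contradict (iii). □

The next corollary treats the minimum-norm problem with linear constraints.

**Corollary 4.2.** *Let $C=\mathcal H$ and $J=\emptyset$. Let $T_i$ $(i\in I)$ be linear and firmly nonexpansive, with each $\mathrm{Id}-T_i$ having closed range. Then the unregularized scheme converges strongly to $Pr_\Omega(x^0)$. Moreover, $d_k\le M\|x^0\|k^{-c}$ for some $M,c>0$ depending only on the mappings.*

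*Without closed ranges, there are three linear firmly nonexpansive mappings for which $d_k$ does not tend to zero uniformly over unit starting vectors.*

*Proof.* Closed ranges give (A2) with $\omega(t)=t$. The first part follows from Theorem 3.1 and homogeneity.

For the second part, take $\omega(t)=\sqrt t$ on $[0,1]$ in Theorem 3.2 and delete the terms $y-\Pi_jy$. The mappings become linear and remain firmly nonexpansive. By the end of Step 4, the orbits of the vectors $e_m$ do not change. □

## 5. Examples

**Example 5.1.** The table shows what the rule guarantees for three moduli, each given on $(0,1]$. The last column refers to the setting of Corollary 4.1(ii).

| $\omega(t)$ | $W(k)$ | Worst residual after time $k$ | Strong convergence |
|---|---|---|---|
| $t$ | $\log k$ | $k^{-\Theta(1)}$ | always |
| $t\log(e/t)$ | $\log\log(ek)$ | $(\log k)^{-\Theta(1)}$ | always |
| $t^\theta$, $0<\theta<1$ | bounded | bounded away from $0$ | can fail |

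Moduli of the second type occur for the exponential cone [16], and those of the third type for semialgebraic mappings [8].

**Example 5.2.** Let $T$ be the mean of finitely many firmly nonexpansive mappings $T_i$ with a common fixed point $p$. Let $x^{k+1}=Tx^k$ and $R=\|x^0-p\|$. The numbers $\|x^k-Tx^k\|$ are nonincreasing, and their squares sum to at most $R^2$. Hence

$$\sum_{i\in I}\|x^k-T_ix^k\|^2\le|I|\,\langle x^k-Tx^k,x^k-p\rangle\le\frac{|I|R^2}{\sqrt{k+1}}.$$

If the $T_i$ are odd, then $\{x^k\}$ converges strongly [4]. So, when $W(\infty)<\infty$, averaging the three mappings of Theorem 3.2 has both properties that selecting the farthest one lacks.

**Example 5.3.** *There are two linear firmly nonexpansive mappings, each fixing only $0$, for which the unregularized iterates from some point are uniquely determined and do not converge strongly.*

We work in the real Hilbert space $\ell_2\oplus L^2((0,\infty);\mathbb C)$. The second summand acts as a clock that enforces a prescribed schedule. Iterates are indexed by $n\ge n_0=2^{j_0}$, where $j_0$ is large. Implied constants do not depend on $j_0$.

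Let $\{e_j\}_{j\ge0}$ be the basis of $\ell_2$, and put $\theta_j=\pi2^{-j-1}$. For $j\equiv i\pmod2$, let $T_i$ act on $E_j=\operatorname{span}\{e_j,e_{j+1}\}\cong\mathbb C$ as multiplication by $e^{\mathrm i\theta_j}\cos\theta_j$. Put $T_1e_0=0$.

Start at $X_{n_0}=e_{j_0}$, and apply the mapping with the parity of $j$ at the times $2^j\le n<2^{j+1}$. Then $X_{2^j}$ is a multiple of $e_j$. Its norm stays bounded away from zero, since $\sum2^j\theta_j^2<\infty$. So $\{X_n\}$ does not converge strongly.

On the $j$-th block of times, $X_n$ lies in $E_j$, and both $\mathrm{Id}-T_i$ have norm $O(1/n)$ on $E_j$. Therefore

$$Q(n)=\|X_n-T_2X_n\|^2-\|X_n-T_1X_n\|^2$$

satisfies $Q(n)=O(n^{-2})$ and $Q(n+1)-Q(n)=O(n^{-3})$. Define

$$c_j=2^{7j/4}\big((-1)^j8^{-j}-Q(2^j)\big),\qquad h(v)=\frac1{2\pi}\sum_{j\ge j_0}c_j\int_{-\pi}^\pi e^{\mathrm i\xi(v-j)}\,d\xi,$$

$$\Psi(n)=n^{-3/2}\sin(\pi\log_2n)+n^{-7/4}h(\log_2n).$$

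We have $\sum|c_j|=O(1)$. So $h$ is real, $h$ and $h'$ are $O(1)$, and $h(j)=c_j$. We claim that

$$(-1)^j\big(\Psi(n)+Q(n)\big)>0,\qquad2^j\le n<2^{j+1}. \tag{5.1}$$

The function $n^{-7/4}h(\log_2n)+Q(n)$ equals $(-1)^j8^{-j}$ at $n=2^j$, which gives (5.1) there. Its increments are $O(n^{-11/4})$. At distance $l\ge1$ from the nearest power of two, it is therefore $O(ln^{-11/4})$. At the same point, the first term of $\Psi$ has sign $(-1)^j$ and size at least $ln^{-5/2}$. This proves (5.1) for large $j_0$.

Apply the identity $n^{-z}=\Gamma(z)^{-1}\int_0^\infty e^{-ns}s^{z-1}\,ds$ on bounded segments of the lines $\operatorname{Re}z=3/2$ and $\operatorname{Re}z=7/4$. It gives a real function $\varphi$ with

$$\Psi(n)=\int_0^\infty e^{-ns}\varphi(s)\,ds,\qquad\varphi(s)=O(s^{1/2}+s^{3/4}).$$

Put $\mu(s)=e^{-s/2}$ and $\lambda=\mu(\mu+\mathrm i\sqrt{1-\mu^2})$. Both are firmly nonexpansive multipliers of absolute value $\mu<1$, and

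$$|1-\lambda|^2-|1-\mu|^2=2\mu(1-\mu).$$

On $L^2$, let $T_2$ multiply by $\lambda$ where $\varphi>0$ and by $\mu$ elsewhere. Let $T_1$ do the reverse. Start from

$$Y_{n_0}=\Big(\frac{e^{-n_0s}|\varphi|}{2\mu(1-\mu)}\Big)^{1/2},$$

which belongs to $L^2$ by the bound on $\varphi$. Whichever mappings are applied, $|Y_n|^2=e^{-ns}|\varphi|/(2\mu(1-\mu))$. Hence

$$\|Y_n-T_2Y_n\|^2-\|Y_n-T_1Y_n\|^2=\Psi(n).$$

By (5.1) and induction, the rule started at $(X_{n_0},Y_{n_0})$ follows the prescribed schedule without ties. Its iterates therefore do not converge strongly.

These two mappings have no error bound. We do not know whether Theorem 3.2 holds with two odd firmly nonexpansive mappings in place of three.

## References

[1] P.K. Anh, C.V. Chung, *Parallel hybrid methods for a finite family of relatively nonexpansive mappings*, Numer. Funct. Anal. Optim., **35**(2014), 649-664.

[2] P.N. Anh, *A hybrid extragradient method extended to fixed point problems and equilibrium problems*, Optimization, **62**(2013), 271-283.

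[3] P.N. Anh, N.V. Hong, A. Gibali, *Inexact simultaneous projection method for solving bilevel equilibrium problems*, Fixed Point Theory, **24**(2023), 487-506.

[4] J.B. Baillon, R.E. Bruck, S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math., **4**(1978), 1-9.

[5] H.H. Bauschke, J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38**(1996), 367-426.

[6] P.A. Borodin, E. Kopecká, *Alternating projections, remotest projections, and greedy approximation*, J. Approx. Theory, **260**(2020), 105486.

[7] P.A. Borodin, E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[8] J.M. Borwein, G. Li, M.K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim., **27**(2017), 1-33.

[9] Y. Censor, A. Nisenbaum, S. Reich, *Remotest operator control string-averaging methods in feasibility-seeking*, arXiv:2611.30201.

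[10] R.A. DeVore, V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., **5**(1996), 173-187.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[12] L.K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist., **15**(1987), 880-882.

[13] V.I. Kolobov, S. Reich, R. Zalas, *Weak, strong, and linear convergence of a double-layer fixed point algorithm*, SIAM J. Optim., **27**(2017), 1431-1458.

[14] E. Kopecká, V. Müller, *A product of three projections*, Studia Math., **223**(2014), 175-186.

[15] E. Kopecká, A. Paszkiewicz, *Strange products of projections*, Israel J. Math., **219**(2017), 271-286.

[16] S.B. Lindstrom, B.F. Lourenço, T.K. Pong, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Program., **200**(2023), 229-278.

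[17] E.D. Livshitz, V.N. Temlyakov, *On the convergence of a weak greedy algorithm*, Proc. Steklov Inst. Math., **232**(2001), 229-239.

[18] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math., **12**(2000), 213-227.

[19] M. Zamani, F. Glineur, *Exact convergence rate of the subgradient method by using Polyak step size*, arXiv:2407.15195.
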